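# A Complete Description of the k Node-Disjoint 3-Hop-Constrained st-Paths Polytope

Claude

*Autonomous unpublished manuscript*

Given a simple undirected graph, two nodes s and t, and an integer k, we consider the edge sets that contain k node-disjoint st-paths with at most three edges each. We give a complete linear description of their convex hull for every k. Besides the bounds on the variables, it uses one class of inequalities, which combines path-cuts with the odd sets of matching theory. For k = 2, the natural inequalities and a lifted form of the st-jump inequalities of Diarrassouba, Kutucu and Mahjoub suffice and form a totally dual integral system. In this case we list all the facets for complete graphs with at least five nodes. For general k, on the complete graph with 3k − 1 nodes, the largest facet coefficient is $2^{\Theta(k)}$, the natural relaxation has Chvátal rank $\Omega(k/\log k)$, and every linear extended formulation has size $2^{\Omega(k)}$. Nevertheless, the inequalities can be separated in polynomial time.

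**Keywords:** survivable network; node-disjoint paths; hop constraint; complete description; matching; total dual integrality

## 1. INTRODUCTION

Let $G=(N,E)$ be a simple undirected graph, let $s,t$ be two of its nodes, and let $k\ge1$ and $L\ge2$ be integers. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. Two distinct $st$-paths are *node-disjoint* if they share only $s$ and $t$. Hop-constrained survivable network design asks for a cheapest subgraph with $k$ such paths for each pair of a demand set. Any inequality that is valid for one demand is valid for the whole problem, so the single-demand polytope is a basic source of cutting planes. This article determines that polytope for $L=3$. We call $F\subseteq E$ a *solution* if it contains $k$ node-disjoint 3-$st$-paths, and we write $P_k(G)$ for the convex hull of the incidence vectors of the solutions.

For edge-disjoint paths the corresponding question has been settled. In [6], Dahl treats one path and $L\le3$. Huygens, Mahjoub and Pesneau [12] treat two paths and $L\le3$. Dahl et al. [7] handle every $k$ for $L=2$, where the edge and node versions coincide, and Bendali et al. [1] handle every $k$ for $L=3$. In all these cases, the cut, path-cut and trivial inequalities suffice.

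In [8], Diarrassouba, Kutucu and Mahjoub show that the node version behaves differently. For $k=2$ and $L=3$, the natural relaxation already has a fractional extreme point on $K_5$. They cut it off with a new class, the $st$-jump inequalities, and give sufficient conditions for these to define facets. Diarrassouba et al. [9] study valid inequalities and facets for general $k$. As far as we know, no complete description was available for any $k\ge2$.

Bley and Neto [3] prove that optimization over $P_k(G)$ is polynomial. For $L\ge4$ and $k$ part of the input, the edge and node versions are both NP-hard [2, 3]. Thus, for unrestricted $k$, the polytope $P_k(G)$ was the only polynomial case among these problems still lacking a description.

Our results are the following.

1. For every $k$ and every $G$ that has a solution, $P_k(G)$ is given by the trivial inequalities and the *blossom-jump inequalities* introduced below (Theorem 6).
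2. For $k=2$, the trivial, natural and *lifted $st$-jump* inequalities form a totally dual integral description (Theorem 8). For complete graphs with $|N|\ge5$, we obtain the minimal description (Theorem 11).
3. For complete graphs with $|N|\ge3k-1$ and $k\ge2$, the largest coefficient of a facet, written with coprime integers, lies between $2^{k-1}$ and $3^{6(k-1)}$ (Theorem 12).
4. Separation is polynomial, even when $k$ is part of the input. On complete graphs, however, neither a bounded number of Chvátal–Gomory rounds nor a polynomial-size linear extended formulation gives $P_k(G)$ for all $k$ (Theorems 13–15).

The link between three-hop paths and matchings is known [3], as is the fact that dominants of matching polytopes can have unbounded coefficients [4]. Our main step is to read a dual solution of the matching problem as a family of intervals on a line, and then to cut the line into unit pieces, each of which gives a path-cut.

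Section 2 recalls the natural formulation and Section 3 introduces the new inequalities. Completeness is proved in Section 4, and facets are studied in Section 5. Section 6 deals with separation and lower bounds, and Section 7 concludes. We close the present section with some notation.

We put $V=N\setminus\{s,t\}$. The nodes of $V$, and the edges with both ends in $V$, are called *inner*. For node sets $A$ and $B$, $[A,B]$ is the set of edges between them and $E(A)$ is the set of edges inside $A$. The set of edges at a node $v$ is $\delta(v)$. We write $x(F)=\sum_{e\in F}x(e)$ and $a^+=\max(a,0)$. Terms that refer to absent edges are omitted.

A *packing* is a set of pairwise node-disjoint 3-$st$-paths. Its paths are edge-disjoint and its inner edges form a matching. We assume throughout that $G$ has a packing of size $k$, and we let $\mathrm{opt}(w)=\min\{wx:x\in P_k(G)\}$.

An inequality $wx\ge\beta$ is an *integer consequence* of a system if some nonnegative integer combination of the system has left-hand side $wx$ and right-hand side at least $\beta$. Suppose that a system is valid for $P_k(G)$ and has $wx\ge\mathrm{opt}(w)$ as an integer consequence for every $w\in\mathbb Z^E$. Then it describes $P_k(G)$ and is totally dual integral (TDI).

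## 2. NATURAL FORMULATION

Every point of $P_k(G)$ satisfies the *trivial inequalities*

$$x(e)\ge0,\qquad -x(e)\ge-1,\qquad\text{for all } e\in E. \tag{2.1}$$

Let $(V_1,V_2,V_3,Z)$ be a partition of $V$, with empty classes allowed, and let

$$T=\{st\}\cup[s,V_2\cup V_3]\cup[V_1,V_3]\cup[V_1\cup V_2,t].$$

Each 3-$st$-path meets $T$ or passes through $Z$. Hence the *natural inequality*

$$x(T)\ge k-|Z| \tag{2.2}$$

is valid for $P_k(G)$. If $V_2=\emptyset$, then $T$ is an $st$-cut of $G-Z$. If $V_1,V_2,V_3$ are all nonempty, it is a 3-$st$-path-cut of $G-Z$ in the sense of [8]. In the other cases it contains an $st$-cut of $G-Z$. When $|Z|\ge k$, inequality (2.2) follows from (2.1). We denote by $Q_k(G)$ the polytope defined by (2.1) and (2.2).

We shall use one way of producing points of $Q_k(G)$. A *fractional packing* gives the 3-$st$-paths nonnegative multipliers of sum $k$, with a total of at most 1 through each inner node and at most 1 on the path $(s,t)$. The corresponding combination of incidence vectors lies in $Q_k(G)$, because the paths avoiding $Z$ have total multiplier at least $k-|Z|$.

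## 3. VALID INEQUALITIES OF $P_k(G)$

### 3.1. *Blossom-Jump Inequalities*

A *labelling of span* $\lambda\ge0$ assigns to each $v\in V$ an interval $I_v=[q_v,p_v]\subseteq[0,\lambda]$ and a number $y_v$ with $0\le y_v\le p_v-q_v$. The distance between two of these intervals is

$$d(u,v)=\max(0,\ q_v-p_u,\ q_u-p_v).$$

Let $\mathcal L$ be a laminar family of odd subsets of $V$ of size at least 3, with weights $z_S\ge0$. For two inner nodes $u,v$, let $z(uv)$ be the total weight of the members of $\mathcal L$ that contain both. The *blossom-jump inequality* associated with these data is

$$cx\ \ge\ k\lambda-\sum_{v\in V}y_v-\sum_{S\in\mathcal L}z_S\left\lfloor\frac{|S|}{2}\right\rfloor, \tag{3.3}$$

where, for $u,v\in V$,

$$c(st)=\lambda,\quad c(sv)=p_v-y_v,\quad c(vt)=\lambda-q_v-y_v,\quad c(uv)=\big(d(u,v)-z(uv)\big)^+.$$

All these coefficients lie in $[0,\lambda]$. The data are integers unless we say otherwise.

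**Theorem 1.** *The blossom-jump inequalities are valid for $P_k(G)$, even with real data.*

**Proof.** The path $(s,t)$ has $c$-weight $\lambda$. A path $(s,v,t)$ has weight $\lambda+p_v-q_v-2y_v\ge\lambda-y_v$. Since $c(uv)\ge q_v-p_u-z(uv)$, a path $(s,u,v,t)$ has weight at least $\lambda-y_u-y_v-z(uv)$. Sum these bounds over a packing of size $k$. Each inner node occurs at most once, and each $S$ contains at most $\lfloor|S|/2\rfloor$ inner edges of the packing. As $c\ge0$, the result follows. ∎

Given an integer labelling and $\theta\in\{1,\dots,\lambda\}$, place each $v\in V$ in

- $V_3$ if $\theta\le q_v$,
- $V_2$ if $q_v<\theta\le p_v-y_v$,
- $Z$ if $p_v-y_v<\theta\le p_v$,
- $V_1$ if $p_v<\theta$.

We call the natural inequality of this partition the *slice at $\theta$*, and denote its edge set by $T^\theta$.

**Lemma 2.** *If $\mathcal L=\emptyset$, then (3.3) is the sum of its $\lambda$ slices.*

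**Proof.** The edge $st$ lies in all the sets $T^\theta$. An edge $sv$ lies in $p_v-y_v$ of them, and $vt$ lies in $(p_v-y_v-q_v)+(\lambda-p_v)$ of them. An inner edge $uv$ lies in $T^\theta$ exactly when $p_u<\theta\le q_v$ or $p_v<\theta\le q_u$, which holds for $d(u,v)$ values of $\theta$. Finally, $v$ lies in $Z$ for $y_v$ values. ∎

In particular, the natural inequalities are the blossom-jump inequalities with $\lambda=1$ and $\mathcal L=\emptyset$.

### 3.2. *Lifted st-Jump Inequalities*

Let $k=2$. Choose distinct inner nodes $u_0,u_1,u_2$ and put $I_{u_i}=\{i\}$. Give each other inner node one of the six intervals

$$\{0\},\quad[0,1],\quad\{1\},\quad[1,2],\quad\{2\},\quad[0,2].$$

Take $\lambda=2$, $y=0$, and the single odd set $S=\{u_0,u_1,u_2\}$ with weight 1. Then (3.3) becomes the *lifted $st$-jump inequality*

$$2x(st)+\sum_{v\in V}\big(p_v\,x(sv)+(2-q_v)\,x(vt)\big)+\sum_{uv\in E(V)}d(u,v)\,x(uv)-x(E(S))\ \ge\ 3. \tag{3.4}$$

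On $K_5$ it reads

$$x(su_1)+x(u_0u_2)+x(u_1t)+2x(st)+2x(su_2)+2x(u_0t)\ge3,$$

which is the inequality found in [8].

A general $st$-jump inequality of [8] is defined by five ordered node classes and three distinguished nodes. Give the undistinguished inner nodes of these classes the first five intervals above, in order. The resulting inequality (3.4) has no larger coefficient on any edge. The sixth interval has no counterpart in [8].

## 4. COMPLETE DESCRIPTION OF $P_k(G)$

### 4.1. *Any Number of Paths*

We use the integral form, due to Cunningham and Marsh, of the matching theorem of Edmonds [10].

**Theorem 3 ([5]).** *Let $H$ be a graph on $V$ with integer edge weights $h$. There exist nonnegative integers $y'_v$, $v\in V$, and a laminar family $\mathcal L$ of odd sets of size at least 3, with positive integer weights $z_S$, such that*

1. *$y'_u+y'_v+z(uv)\ge h(uv)$ for every edge $uv$ of $H$,*
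2. *$\sum_vy'_v+\sum_Sz_S\lfloor|S|/2\rfloor$ is the maximum weight of a matching of $H$.*

*They can be found in polynomial time.*

Let $w\in\mathbb Z_+^E$. A *price system* for $w$ consists of nonnegative integers $\lambda$, $y_0$ and $y_v$ ($v\in V$), and a weighted family $(\mathcal L,z)$ as in Theorem 3, such that every 3-$st$-path $P$ of $G$ satisfies

$$\lambda-w(P)\ \le\ \begin{cases}y_0&\text{if }P=(s,t),\\ y_v&\text{if }P=(s,v,t),\\ y_u+y_v+z(uv)&\text{if }P=(s,u,v,t).\end{cases} \tag{4.5}$$

Its *value* is $k\lambda-y_0-\sum_vy_v-\sum_Sz_S\lfloor|S|/2\rfloor$.

**Lemma 4.** *For every $w\in\mathbb Z_+^E$, there exist a price system of value $\mathrm{opt}(w)$ and a packing $\mathcal P$ of size $k-1$ such that*

1. *every $v\in V$ with $y_v>0$ lies on a path of $\mathcal P$,*
2. *every $S\in\mathcal L$ contains $\lfloor|S|/2\rfloor$ inner edges of $\mathcal P$. In particular, $|S|\le2k-1$.*

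**Proof.** Represent each 3-$st$-path by an edge of an auxiliary multigraph. The path $(s,t)$ is represented by $st$, a path $(s,u,v,t)$ by an edge $uv$, and a path $(s,v,t)$ by an edge from $v$ to a new pendant node. The packings are the matchings of this multigraph.

Let $m_j$ be the minimum weight of a packing of size $j$, so that $m_k=\mathrm{opt}(w)$. Two matchings of sizes $j-1$ and $j+1$ can be exchanged along an augmenting path of their symmetric difference, giving two matchings of size $j$. Hence $2m_j\le m_{j-1}+m_{j+1}$.

Put $\lambda=m_k-m_{k-1}\ge0$, and call $\lambda-w(P)$ the *gain* of a path $P$. The sequence $j\lambda-m_j$ is concave and takes equal values at $k-1$ and $k$. Therefore the largest total gain of a packing of any size is $k\lambda-m_k$, and it is attained by a packing $\mathcal P$ of size $k-1$.

Let $y_0$ and $g_v$ be the positive parts of the gains of $(s,t)$ and $(s,v,t)$, taken as 0 when the path is absent. Let $H$ consist of the inner edges that lie on a 3-$st$-path. For $uv$ in $H$, let $h(uv)$ be the largest gain of such a path, minus $g_u+g_v$. Among the packings whose inner edges form a given matching $M$ of $H$, the largest gain is $y_0+\sum_vg_v+h(M)$.

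Apply Theorem 3 and put $y_v=y'_v+g_v$. Then (4.5) holds, and

$$y_0+\sum_vy_v+\sum_Sz_S\lfloor|S|/2\rfloor=k\lambda-m_k. \tag{4.6}$$

So the value is $m_k$. Now sum (4.5) over $\mathcal P$. The left-hand side is $k\lambda-m_k$. If property 1 or 2 failed, the right-hand side would be strictly smaller than this, by (4.6). ∎

The next lemma turns prices into intervals.

**Lemma 5.** *Consider a price system of value $\beta$ for $w\in\mathbb Z_+^E$. Then $wx\ge\beta$ is an integer consequence of (2.1) and one blossom-jump inequality. This inequality has the same $\lambda$, $\mathcal L$ and $z$ as the price system, and its node numbers are $\min(y_v,\lambda)$.*

**Proof.** Replacing $y_v$ by $\min(y_v,\lambda)$ preserves (4.5) and does not lower the value. So assume $y_v\le\lambda$. Give absent edges infinite weight, and put

$$a_v=\min(w(sv),\lambda-y_v),\qquad b_v=\min(w(vt),\lambda-y_v),$$
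$$p_v=a_v+y_v,\qquad q_v=\lambda-b_v-y_v.$$

Then $q_v\ge0$, $p_v\le\lambda$, and

$$p_v-q_v-y_v=a_v+b_v+y_v-\lambda\ge0.$$

Indeed, the last inequality is (4.5) when $a_v=w(sv)$ and $b_v=w(vt)$. Otherwise one of $a_v,b_v$ equals $\lambda-y_v$, and the inequality is immediate. We thus have a labelling of span $\lambda$.

Let $c$ be the left-hand side of the associated inequality (3.3). We have $c(sv)=a_v\le w(sv)$ and $c(vt)=b_v\le w(vt)$. For an inner edge $uv$,

$$q_v-p_u-z(uv)=\lambda-a_u-b_v-y_u-y_v-z(uv)\le w(uv).$$

This is (4.5) when $a_u=w(su)$ and $b_v=w(vt)$, and otherwise the left-hand side is nonpositive. The same holds with $u$ and $v$ exchanged, so $c(uv)\le w(uv)$.

If $st\in E$, then $c(st)-y_0\le w(st)$, and we add $y_0$ copies of $-x(st)\ge-1$. The right-hand side is still at least $\beta$. Adding nonnegativity constraints raises the left-hand side to $wx$. ∎

We can now state the main result.

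**Theorem 6.** *For every $k\ge1$, the trivial and blossom-jump inequalities completely describe $P_k(G)$. More precisely, for every $w\in\mathbb Z^E$, the inequality $wx\ge\mathrm{opt}(w)$ is an integer consequence of (2.1) and one inequality (3.3).*

**Proof.** Validity is Theorem 1. For $w\ge0$, apply Lemmas 4 and 5. In general, write $w=w^+-w^-$. Supersets of solutions are solutions, so $\mathrm{opt}(w)=\mathrm{opt}(w^+)-w^-(E)$. It suffices to add $w^-(e)$ copies of $-x(e)\ge-1$, for each $e$, to $w^+x\ge\mathrm{opt}(w^+)$. ∎

The last step also applies to the systems considered below, so from now on we only need to examine nonnegative weights.

**Corollary 7.**

1. *For $w\in\mathbb Z_+^E$, $\mathrm{opt}(w)$ is the minimum of $wx$ over the points of $Q_k(G)$ that satisfy $x(E(S))\le\lfloor|S|/2\rfloor$ for all odd $S\subseteq V$ with $|S|\le2k-1$.*
2. *If $G-\{s,t\}$ has no odd cycle of length at most $2k-1$, then $P_k(G)=Q_k(G)$.*

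**Proof.** (1) The union of an optimal packing satisfies these constraints. Conversely, $c(uv)\ge d(u,v)-z(uv)$, so by Lemma 2 they imply the inequality produced by Lemmas 4 and 5.

(2) Each $S\in\mathcal L$ in Lemma 4 induces a bipartite graph. Delete $S$ from $\mathcal L$ and add $z_S$ to $y_v$ on the smaller colour class. This preserves (4.5) and does not lower the value. Now apply Lemmas 5 and 2. ∎

The odd-set constraints in part 1 are not valid for $P_k(G)$, and they cannot be imposed when several demands share the network. The inequalities (3.3) remain valid in that setting.

### 4.2. *Two Paths*

For $k=2$, spans 1 and 2 are enough.

**Theorem 8.** *The trivial inequalities, the natural inequalities with $|Z|\le1$, and the lifted $st$-jump inequalities form a TDI system that describes $P_2(G)$.*

**Proof.** We show that the inequality produced by Lemmas 4 and 5 is an integer consequence of this system. Natural inequalities with $|Z|\ge2$ may be used, since they follow from nonnegativity. If $\mathcal L=\emptyset$, Lemma 2 applies.

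Otherwise, the packing $\mathcal P$ of Lemma 4 is one path with an inner edge, and every member of $\mathcal L$ is a triple containing that edge. By laminarity, $\mathcal L=\{S\}$. Moreover, $y_v=0$ for $v\notin S$. Write $z=z_S$. If the three intervals of $S$ have a common point, the left-hand side is the sum of those of the slices, and we are done.

Assume they have no common point. We can then write $S=\{u_0,u_1,u_2\}$, where $u_0$ minimizes $p$ and $u_2$ maximizes $q$ on $S$. For $i<j$, put

$$\Theta_{ij}=\{\theta\in\mathbb Z: p_{u_i}<\theta\le q_{u_j}\},\qquad n_{ij}=\min(z,|\Theta_{ij}|).$$

The choice of $u_0$ and $u_2$ gives $q_{u_i}\le p_{u_j}$ for $i<j$. Hence $u_iu_j$ occurs exactly in the slices at $\theta\in\Theta_{ij}$. Also, $\Theta_{01}$ and $\Theta_{12}$ are disjoint subsets of $\Theta_{02}$.

Our inequality arises from the sum of all slices by lowering the coefficient of each $u_iu_j$ by $n_{ij}$ and the right-hand side by $z$. We obtain these reductions by two operations, each of which lowers the right-hand side by one.

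*Deletion.* In one slice, move a node of $S\setminus Z$ to $Z$. The result is a natural inequality in which the edges at that node no longer occur.

*Merging.* Take $\theta\in\Theta_{01}$ and $\theta'\in\Theta_{12}$, so that $\theta<\theta'$. At $\theta$, we have $u_0\in V_1$ and $u_1,u_2\in V_3$. At $\theta'$, we have $u_0,u_1\in V_1$ and $u_2\in V_3$. As $y$ vanishes outside $S$, both slices have $Z=\emptyset$. They are therefore the two slices of the labelling of span 2 with $y'=0$ and

$$q'_v=|\{\theta,\theta'\}\cap[1,q_v]|,\qquad p'_v=|\{\theta,\theta'\}\cap[1,p_v]|.$$

This labelling gives $u_i$ the interval $\{i\}$. Replace the two slices by the corresponding inequality (3.4). This lowers the coefficient of each of the three edges $u_iu_j$ by one.

Let $r=(n_{01}+n_{12}-z)^+$, and note that $r\le\min(n_{01},n_{12})$. Choose $n_{01}$ elements of $\Theta_{01}$ and $n_{12}$ elements of $\Theta_{12}$, and merge $r$ disjoint pairs of them. Delete $u_0$ in the other chosen slices of $\Theta_{01}$, and delete $u_2$ in the other chosen slices of $\Theta_{12}$. The coefficients of $u_0u_1$ and $u_1u_2$ have now dropped by $n_{01}$ and $n_{12}$. The number of operations is

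$$\ell=n_{01}+n_{12}-r=\min(z,\ n_{01}+n_{12})\le n_{02},$$

and each of them has lowered the coefficient of $u_0u_2$ by one.

If $\ell<n_{02}$, then $\ell<z$. In this case $r=0$, and only $\ell$ elements of $\Theta_{02}$ have been used. Delete $u_0$ in $n_{02}-\ell$ further slices of $\Theta_{02}$.

All the required reductions have now been made with $n_{02}\le z$ operations. Any coefficient that has dropped too far is restored by adding nonnegativity constraints. ∎

Recall that the *Chvátal closure* of a polytope $Q$ is defined by the inequalities $ax\ge\lceil\beta\rceil$, where $a$ is integer and $ax\ge\beta$ is valid for $Q$.

**Corollary 9.** *The Chvátal closure of $Q_2(G)$ is $P_2(G)$. Moreover, $Q_2(G)\ne P_2(G)$ if and only if $G$ contains a triangle $u_0u_1u_2$ of inner nodes with $su_0,su_1,u_1t,u_2t\in E$, together with a 3-$st$-path avoiding these three nodes.*

**Proof.** Let $cx\ge3$ be of type (3.4). Define a labelling of span 4 by giving $u_0,u_1,u_2$ the intervals $[0,1],[1,3],[3,4]$ and $y=1$. Give every other node the interval $2I_v$ and $y=0$. With $\mathcal L=\emptyset$, inequality (3.3) has coefficients at most $2c$ and right-hand side 5. By Lemma 2, $cx\ge5/2$ is valid for $Q_2(G)$. The first claim now follows from Theorem 8.

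Suppose that the triangle and a path $R$ avoiding it exist. Give multiplier $1/2$ to $R$ and to the three paths $(s,u_i,u_j,t)$, $i<j$. This fractional packing gives a point $x\in Q_2(G)$. Assume $x$ is a convex combination of solutions. These lie in the support of $x$, and those not containing $R$ have total multiplier at least $1/2$. Each of them must contain $(s,u_1,t)$ and $(s,u_0,u_2,t)$. Their total multiplier is thus exactly $1/2$, and the remaining solutions avoid $su_1$, $u_1t$ and $u_0u_2$. The remaining solutions then have no 3-$st$-path other than $R$, a contradiction.

Suppose now that no such configuration exists, and take the price system of Lemma 4. By Lemmas 5 and 2, it suffices to eliminate the triple $S\in\mathcal L$, if there is one, without changing the value. If some pair of $S$ is not the inner edge of a 3-$st$-path, move $z_S$ to the third node of $S$.

Otherwise, orient each edge of $E(S)$ along such a path. If the orientation is acyclic, $S$ is a triangle of the stated form. If it is cyclic, all three nodes are adjacent to both $s$ and $t$, and the same conclusion holds. Hence every 3-$st$-path meets $S$. Delete $S$ from $\mathcal L$, and add $z_S$ to $\lambda$ and to $y_v$ for each $v\in S$. This preserves (4.5) and the value. ∎

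## 5. FACETS OF $P_k(G)$

In this section, $G$ is complete and $|V|\ge k\ge2$. Then $E$ and all the sets $E\setminus\{e\}$ are solutions, so $P_k(G)$ is full dimensional.

Let $cx\ge b$ be valid, with $c\ne0$, and call a solution *tight* if it satisfies $cx=b$. To prove that the inequality defines a facet, we take an equation $c'x=b'$ satisfied by all tight solutions and show that it is a multiple of $cx=b$. We repeatedly use the following fact, which is obtained by adding $e$ to the solution:

$$\text{if } c(e)=0 \text{ and some tight solution avoids } e, \text{ then } c'(e)=0. \tag{5.7}$$

We first study a subclass that contains (3.4). Let $S_1,\dots,S_{k-1}$ be disjoint triples of inner nodes. Give each node $u$ of a triple a one-point interval $\{\xi_u\}$, so that the three points of $S_j$ form an arithmetic progression with difference $z_j>0$. Let $X$ be the set of all these points, and suppose that $\min X=0$ and $\max X=\lambda$. Give every other inner node any interval with both ends in $X$. With $y=0$ and weight $z_j$ on $S_j$, inequality (3.3) is

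$$cx\ge k\lambda-\sum_{j=1}^{k-1}z_j. \tag{5.8}$$

We say that the progressions are *rigid* if every function $f:X\to\mathbb R$ that satisfies $f(\alpha)+f(\gamma)=2f(\beta)$ on each of the $k-1$ progressions $(\alpha,\beta,\gamma)$ is affine.

**Theorem 10.** *Inequality (5.8) defines a facet of $P_k(G)$ if and only if its progressions are rigid.*

**Proof.** Assume rigidity. Each $S_j$ gives three *triple paths* $(s,u,v,t)$, with $u,v\in S_j$ and $\xi_u<\xi_v$. Each has $c$-weight $\lambda-z_j$, and each node of $S_j$ is avoided by one of them. Call a 3-$st$-path *free* if it has $c$-weight $\lambda$ and uses at most one node of each triple. A free path extends to a tight solution by adding a suitable triple path from each $S_j$.

The path $(s,t)$ is free and can be combined with any choice of triple paths. Every edge other than $st$ is avoided by one of these solutions. By (5.7), $c'$ vanishes wherever $c$ does. The same solutions show that the three paths of a triple have equal $c'$-weight. Consequently, all free paths have $c'$-weight $\lambda'=c'(st)$.

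For a node $u$ of a triple, $(s,u,t)$ is free, so $c'(ut)=\lambda'-c'(su)$. If two such nodes $u,v$ have $\xi_u=\xi_v$, they lie in different triples and $c(uv)=0$. Then $(s,u,v,t)$ is free, and so $c'(su)=c'(sv)$. Thus there is a function $f$ on $X$ with

$$c'(su)=f(\xi_u),\qquad c'(ut)=\lambda'-f(\xi_u).$$

The zero coefficients of $c$ give $f(0)=0$ and $f(\lambda)=\lambda'$.

In a triple with points $\alpha<\beta<\gamma$, the two edges joining consecutive points have coefficient zero. Comparing their triple paths gives $f(\beta)-f(\alpha)=f(\gamma)-f(\beta)$. By rigidity, $f(\xi)=\rho\xi$ for some $\rho$, and $\lambda'=\rho\lambda$. The third triple path then shows that $c'=\rho c$ on the third edge of the triple.

Let $v$ be an inner node outside the triples. Choose triple nodes $u,u'$ with $\xi_u=p_v$ and $\xi_{u'}=q_v$. The paths $(s,v,u,t)$ and $(s,u',v,t)$ are free, and their inner edges have coefficient zero. Hence $c'=\rho c$ on $sv$ and $vt$.

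Finally, let $uv$ be an inner edge with $c(uv)>0$ that is not inside a triple, say with $p_u<q_v$. The path $(s,u,v,t)$ is free, so $c'(uv)=\rho c(uv)$. Therefore $c'=\rho c$, and (5.8) defines a facet.

Conversely, suppose that a non-affine $f$ satisfies the equations. Subtracting an affine function, we may assume $f(0)=f(\lambda)=0$. For small $\varepsilon>0$, move each $\xi\in X$ to $\xi+\varepsilon f(\xi)$, or each to $\xi-\varepsilon f(\xi)$, and update the differences $z_j$. The order of the points and the progressions are preserved. By Theorem 1, we obtain two valid inequalities whose average is (5.8). They agree on $st$ and differ on some edge $su$, so they are not proportional. Hence (5.8) does not define a facet. ∎

We can now give the minimal description for two paths. The natural facets in part 2 were studied in [8], and we include a short proof for them.

**Theorem 11.** *Let $G$ be complete with $|N|\ge5$. The facets of $P_2(G)$ are in one-to-one correspondence with*

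1. *the trivial inequalities,*
2. *the inequalities $x(\delta(s))\ge2$ and $x(\delta(t))\ge2$, and the natural inequalities with $|Z|\le1$ and $V_1\ne\emptyset\ne V_3$,*
3. *the lifted $st$-jump inequalities.*

*This system is TDI.*

**Proof.** A natural inequality with $V_1=\emptyset$ is an integer consequence of $x(\delta(s))\ge2$ and (2.1). The case $V_3=\emptyset$ is symmetric. By Theorem 8, the listed system is therefore complete and TDI.

The trivial inequalities define facets by [8, Theorems 9 and 10]. The inequalities (3.4) do so by Theorem 10, because the single progression $(0,1,2)$ is rigid. For an inequality of part 2, note that each $e\in T$ lies on a 3-$st$-path $R_e$ of $G-Z$ that meets $T$ only in $e$.

Suppose $Z=\emptyset$, and take distinct $u,v\in V_1\cup V_3$. Any two of $(s,t)$, $(s,u,t)$, $(s,v,t)$ form a tight solution. Hence $c'$ vanishes outside $T$ and $c'(st)=b'/2$. For every other $e\in T$, the paths $R_e$ and $(s,t)$ form a tight solution, so $c'(e)=b'/2$.

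Suppose $Z=\{r\}$, and take $u\in V_1$ and $v\in V_3$. The path $(s,t)$ forms a tight solution with each of $(s,r,t)$, $(s,u,r,t)$ and $(s,r,v,t)$. Hence $c'$ vanishes outside $T$. Pairing $R_e$ with $(s,r,t)$ gives $c'(e)=b'$ for all $e\in T$.

It remains to see that no facet is listed twice. The coefficients of $sv$ and $vt$ determine the class or the interval of $v$. In (3.4), the triple is identified by the edges with $c(uv)\ne d(u,v)$. Lastly, (3.4) has both 1 and 2 among its coefficients, so it is not a multiple of an inequality of part 1 or 2. ∎

For larger $k$, the facets are much more varied.

**Theorem 12.** *Let $G$ be complete and $|V|\ge k\ge2$.*

1. *Let $h_1,\dots,h_r$ be positive integers with $\sum_i\lceil\log_2h_i\rceil\le k-1$. If $|V|\ge3(k-1)$, some facet of $P_k(G)$ is defined by an integer inequality that has $1,h_1,\dots,h_r$ among its coefficients. In particular, $1$ and $2^{k-1}$ occur together.*
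2. *Every facet of $P_k(G)$ is defined by an inequality whose left-hand side has integer coefficients of absolute value at most $3^{6(k-1)}$.*

**Proof.** (1) Let $X$ be the smallest set that contains $0,1,2,h_1,\dots,h_r$ and is closed under $h\mapsto\lceil h/2\rceil$. For each $h\in X$ with $h\ge2$, take the progression $(0,h/2,h)$ if $h$ is even, and $(1,(h+1)/2,h)$ if $h$ is odd. There are at most $k-1$ of them, and we repeat one if necessary. By induction on $h$, their equations determine $f$ from $f(0)$ and $f(1)$, so they are rigid. Theorem 10 applies, and every element of $X$ is a coefficient $c(su)$.

(2) Consider a facet that is not defined by a trivial inequality. Its coefficients are nonnegative, since a negative coefficient on $e$ would force $x(e)=1$ on the facet. Lemmas 4 and 5 express its inequality as a sum of trivial inequalities and one inequality (3.3). Every summand is tight on the facet, so the facet is defined by (3.3).

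Let $U$ be the set of nodes that have $y_v>0$ or belong to a member of $\mathcal L$. A maximal member of $\mathcal L$ that contains $j$ inner edges of $\mathcal P$ has $2j+1\le3j$ nodes. Each remaining path of $\mathcal P$ contributes at most two nodes to $U$. Hence $|U|\le3(k-1)$, and $|\mathcal L|\le|U|$ by laminarity.

Call $0$, $\lambda$ and the numbers $q_v$, $p_v-y_v$, $p_v$ the *marks*. For $S\in\mathcal L$, put $\zeta_S=\sum_{S'\supseteq S}z_{S'}$. Regard the $\zeta_S$ and the marks, apart from the constant 0, as real variables. Let $K$ be the cone defined by the following constraints:

- (a) every relation "$\le$" between two marks that holds for the given data;
- (b) $\zeta_S\ge0$, and $\zeta_S\ge\zeta_{S'}$ whenever $S\subseteq S'$;
- (c) for each ordered pair of distinct nodes $u,v$ in a common member of $\mathcal L$, with $S$ the smallest such member, each of $q_v-p_u\le\zeta_S$ and $q_v-p_u\ge\zeta_S$ that holds for the given data.

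The cone $K$ is pointed, and each of its points gives a valid inequality by Theorem 1. Moreover,

$$c(uv)=(q_v-p_u-z(uv))^++(q_u-p_v-z(uv))^+,$$

and neither expression in parentheses changes sign on $K$. So the inequality depends linearly on the point of $K$.

Write the given data as a sum of points on extreme rays of $K$. Each summand gives an inequality that is tight on the facet. One of them has $\lambda>0$, and this one defines the facet.

On this ray, every mark equals $0$, $\lambda$, or a mark of a node of $U$. Otherwise, all the marks with the offending value could be moved slightly in either direction within $K$, with $\lambda$ fixed, contrary to extremality. After identifying equal marks, at most $1+3|U|+|\mathcal L|\le12(k-1)+1$ unknowns remain.

The tight constraints (b) and (c) determine these unknowns up to scaling. Each such constraint has at most three nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the ray contains a nonzero integer point with $\lambda\le(\sqrt3)^{12(k-1)}$. All the coefficients of its inequality lie in $[0,\lambda]$. ∎

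The bound in part 2 does not depend on $|N|$. The proof thus shows that, for fixed $k$, every nontrivial facet is defined by a partition of the nodes into a bounded number of classes.

## 6. SEPARATION AND LOWER BOUNDS

### 6.1. *Separation Algorithms*

**Theorem 13.** *The blossom-jump inequalities can be separated in polynomial time over $[0,1]^E$, with $k$ part of the input. For $k=2$, separation over $P_2(G)$ reduces to $O(|N|^3)$ maximum flow computations.*

**Proof.** As in Lemma 4, optimization over $P_k(G)$ is a weighted matching problem. By the equivalence of optimization and separation [11], we can decide in polynomial time whether a given $\bar x\in[0,1]^E$ lies in $P_k(G)$. If it does not, we obtain an integer $w$ with $w\bar x<\mathrm{opt}(w)$. The constructions of Lemmas 4 and 5 are polynomial. By the proof of Theorem 6, the inequality they produce for $w^+$ is violated by $\bar x$.

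For $k=2$, the natural inequalities are separated by $O(|N|)$ maximum flows [8, Theorems 21 and 22]. Now consider the inequalities

$$x(T\setminus\{u_0u_1\})+x(T'\setminus\{u_0u_2,u_1u_2\})\ge3, \tag{6.9}$$

where $u_0,u_1,u_2$ are distinct inner nodes, and each of $T,T'$ contains an $st$-cut or a 3-$st$-path-cut. They are valid, because $T$ and $T'$ both meet each path of a packing, and a packing uses at most one edge of the triangle. Taking for $T,T'$ the two slices of its labelling shows that every inequality (3.4) has this form.

For a fixed triple, the two terms of (6.9) can be minimized independently. For each of them, set $\bar x$ to zero on the removed edges and find a minimum $st$-cut or 3-$st$-path-cut. This takes one maximum flow [8, proof of Theorem 21]. ∎

### 6.2. *Chvátal Rank and Extended Formulations*

The *Chvátal rank* of $Q_k(G)$ is the number of successive closures needed to reach its integer hull. By Corollary 9, it is at most 1 for $k=2$. The next proof follows a point along a segment through the successive closures, a method used by Rothvoss and Sanità [14].

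**Theorem 14.** *For $k\ge4$ and $G=K_{3k-1}$, the Chvátal rank of $Q_k(G)$ is greater than $(k-4)/(2\log_2(3k))$.*

**Proof.** We first note that the integer hull of $Q_k(G)$ is $P_k(G)$. Let $F\subseteq E$ be any edge set. Let $C$ be the set of common neighbours of $s$ and $t$ in $F$, and let $A$ and $B$ be the sets of their other inner neighbours, respectively. Let $Z$ consist of $C$ and a minimum node cover of $F\cap[A,B]$. By König's theorem, $F$ contains a packing of size $|Z|+|F\cap\{st\}|$. The natural inequality with $V_1=A\setminus Z$ and $V_3=B\setminus Z$ says that this number is at least $k$.

Let $cx\ge b$ be the facet (5.8) given by the progressions $(0,2^{j-1},2^j)$, $j=1,\dots,k-1$. Take one triple path from each of $S_1,\dots,S_{k-2}$ with multiplier 1. Take $(s,t)$ and the three triple paths of $S_{k-1}$ with multiplier $1/2$. This fractional packing gives a point $x^0\in Q_k(G)$ with

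$$cx^0=b-\Delta,\qquad\text{where }\Delta=z_{k-1}/2=2^{k-3}.$$

Let $M=|E|$. Let $x^1,\dots,x^M$ be affinely independent incidence vectors of tight solutions, and let $x^*$ be their average. Put $x_\varepsilon=(1-\varepsilon)x^*+\varepsilon x^0$. For $\varepsilon>0$, this point is not in $P_k(G)$. Let $Q^{(i)}$ be the $i$th closure of $Q_k(G)$.

We claim that if $x_\varepsilon\in Q^{(i)}$ and $\varepsilon\Delta\ge2$, then $x_{\varepsilon'}\in Q^{(i+1)}$ for $\varepsilon'=\varepsilon/(M+1)$. Suppose not. Then there is an integer vector $a$ such that $ax\ge\beta$ is valid for $Q^{(i)}$ and $ax_{\varepsilon'}<\lceil\beta\rceil$. Put $\mu=\min_{j\ge1}ax^j$ and $\eta=a(x^*-x^0)$. Since $\mu\ge\lceil\beta\rceil$, we have

$$\varepsilon'\eta>ax^*-\mu\ge0.$$

If the integers $ax^1,\dots,ax^M$ are not all equal, then $ax^*-\mu\ge1/M$, and so $(\varepsilon-\varepsilon')\eta=M\varepsilon'\eta>1$.

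If they are all equal, then $a=\rho c$. Here $\rho$ is an integer because $c$ has a coefficient 1, and it is positive because $\eta=\rho\Delta>0$. Hence $(\varepsilon-\varepsilon')\eta\ge\varepsilon\Delta/2\ge1$.

In both cases $ax_{\varepsilon'}\ge ax_\varepsilon+1\ge\beta+1$, a contradiction. This proves the claim.

Starting from $\varepsilon=1$, we find that $Q^{(i)}\ne P_k(G)$ whenever $(M+1)^i\le2^{k-4}$. As $M+1\le(3k)^2$, the theorem follows. ∎

**Theorem 15.** *If $G$ is complete and $|V|\ge2k$, every linear extended formulation of $P_k(G)$ has $2^{\Omega(k)}$ inequalities.*

**Proof.** Rothvoss [13] proved this bound for the perfect matching polytope of $K_{2k}$. It therefore suffices to find a face of $P_k(G)$ that projects onto that polytope.

Set the variables at all but $2k$ inner nodes to zero, and number the remaining inner nodes $1,\dots,2k$. Put

$$w(sv)=v,\qquad w(vt)=2k-v,\qquad w(uv)=|u-v|-1,\qquad w(st)=2k.$$

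A path $(s,u,v,t)$ with $u<v$ has weight $2k-1$, and every other 3-$st$-path is heavier. So each solution of minimum weight contains $k$ paths of this kind. On the face of these solutions, minimize $x(E)$. The vertices of the resulting face are exactly the unions of $k$ such node-disjoint paths. Their sets of inner edges are exactly the perfect matchings of $K_{2k}$. ∎

## 7. CONCLUSION

We have described the polytope of $k$ node-disjoint 3-$st$-paths for every $k$, and have shown that the $st$-jump inequalities of [8] arise from odd sets of size three. For two paths, their lifted form is all that the natural formulation lacks. For a network with several demands and $L=3$, Theorems 6 and 8 give the strongest relaxation that can be obtained by treating one demand at a time, and Theorem 13 separates over it in polynomial time. Any stronger cutting plane must use at least two demands.

We have not described the polytope with several demands, over which optimization is NP-hard [8], nor any case with $L\ge4$. For $k\ge3$ our description is complete but not minimal, and Theorem 10 characterizes facets only within one subclass. An explicit list of the facets for $k=3$ would be a useful next step. It would also be worth testing the inequalities (3.4) in a Branch-and-Cut algorithm, since they are stronger than the original $st$-jump inequalities and exact separation over $P_2(G)$ needs only maximum flows.

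## REFERENCES

[1] F. Bendali, I. Diarrassouba, A.R. Mahjoub, and J. Mailfert, The k edge-disjoint 3-hop-constrained paths polytope, Discrete Optim 7 (2010), 222–233.

[2] A. Bley, On the complexity of vertex-disjoint length-restricted path problems, Comput Complexity 12 (2003), 131–149.

[3] A. Bley and J. Neto, Approximability of 3- and 4-hop bounded disjoint paths problems, Proc IPCO 2010, Lecture Notes in Computer Science 6080, Springer, 2010, pp. 205–218.

[4] W.H. Cunningham and J. Green-Krótki, Dominants and submissives of matching polyhedra, Math Program 36 (1986), 228–237.

[5] W.H. Cunningham and A.B. Marsh III, A primal algorithm for optimum matching, Math Program Study 8 (1978), 50–72.

[6] G. Dahl, Notes on polyhedra associated with hop-constrained paths, Oper Res Lett 25 (1999), 97–100.

[7] G. Dahl, D. Huygens, A.R. Mahjoub, and P. Pesneau, On the k edge-disjoint 2-hop-constrained paths polytope, Oper Res Lett 34 (2006), 577–582.

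[8] I. Diarrassouba, H. Kutucu, and A.R. Mahjoub, Two node-disjoint hop-constrained survivable network design and polyhedra, Networks 67 (2016), 316–337.

[9] I. Diarrassouba, M. Mahjoub, A.R. Mahjoub, and H. Yaman, k-node-disjoint hop-constrained survivable networks: Polyhedral analysis and branch and cut, Ann Telecommun 73 (2018), 5–28.

[10] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J Res Nat Bur Standards 69B (1965), 125–130.

[11] M. Grötschel, L. Lovász, and A. Schrijver, Geometric algorithms and combinatorial optimization, Springer, Berlin, 1988.

[12] D. Huygens, A.R. Mahjoub, and P. Pesneau, Two edge-disjoint hop-constrained paths and polyhedra, SIAM J Discrete Math 18 (2004), 287–312.

[13] T. Rothvoss, The matching polytope has exponential extension complexity, J ACM 64 (2017), Article 41.

[14] T. Rothvoss and L. Sanità, 0/1 polytopes with quadratic Chvátal rank, Oper Res 65 (2017), 212–220.
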